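# The Pareto Frontier of Gap-Dependent Regret for Single-Pass Streaming Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$-round stochastic multi-armed bandits (MAB) in which $n$ arms pass once through a memory of $m<n$ arms. Ye, Zhang and Zhao determined the best coefficient $f$ in regret bounds of the form $f\sum_i\Delta_i^{1-2\alpha}$, where the $\Delta_i$ are the positive mean gaps. We remove the restriction on the form and allow every nonincreasing function of the sorted gaps. For all $2\le m<n\le T$, the optimal bounds form an explicit one-parameter family $\Phi_B$. For every algorithm there is one $B$ such that its guarantee is $\Omega(\Phi_B)$ on all gap profiles with entries at most $1/4$. Conversely, for every $B\ge n$ there is an algorithm with regret $O(\Phi_B\log^6T)$.

Consequently, the bound of Ye, Zhang and Zhao has a single best monotone strengthening, up to logarithmic factors. For $\alpha=1$ and $m\ge\frac23n$, their bound is inversely proportional to the harmonic mean of the gaps. We show that this mean can be replaced by the quadratic mean of the $m-1$ smallest positive gaps. A power mean of order $p>2$ costs an extra factor $\big(\frac n{n-m}\big)^{\frac14-\frac1{2p}}$.

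## 1 Introduction

In a stochastic MAB game, a player pulls one of $n$ arms in each of $T$ rounds. Arm $a$ has an unknown mean $\mu_a$, and pulling it adds the gap $\Delta_a=\max_b\mu_b-\mu_a$ to the regret. In the single-pass streaming version, the arms arrive in a worst-case order, only $m<n$ of them can be held at once, and a discarded arm is lost. Throughout, we write
$$\theta=\frac{n-m}{n-1}.$$

For large $T$, the minimax regret of this game is $\tilde\Theta(\theta n^{1/3}T^{2/3})$ [Wan23, HYZ25]. Ye, Zhang and Zhao [YZZ25] obtained a gap-dependent counterpart. For each $\alpha\ge1$ and large $T$, they achieve regret
$$O_\alpha\Big(f\sum_{a:\Delta_a>0}\Delta_a^{1-2\alpha}\Big),\qquad f=\theta\,(T/m)^{\frac1{\alpha+1}},\tag{1}$$
and they prove that $f$ has the best possible order.

Their lower bound shows that (1) is attained on some instances, which leaves room for improvement on the others. For example, one tiny gap makes (1) trivial, although a memory of three arms can keep both close contenders. We ask which functions of the gaps can be regret bounds at all.

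### 1.1 Our results

A *profile* is a vector $x$ with $0=x_1<x_2\le\dots\le x_n\le1$. The sorted gaps $\Delta=(\Delta_{(1)},\dots,\Delta_{(n)})$ of an instance form a profile. A regret bound is *monotone* if it is nonincreasing in every coordinate of the profile. It may depend on $n,m,T$ in any way. The bound (1), the minimax bound, the classical $\sum_a\log T/\Delta_a$, and their sums and minima are all monotone.

Fix a budget $B\ge n$. For $m\le k<n$, put
$$\theta_k=\frac{k-m+1}{k},\qquad L_k(x)=B\cdot\max\Big\{\frac1n,\ \max_{i>k}\frac{x_i}{i}\Big\}.$$
Call $k$ *critical* for $x$ if
$$L_k(x)\sum_{i\le k}x_i^2\ \le\ k-m+1.\tag{2}$$
With the convention that an empty maximum is $0$, define
$$\Lambda_B(x)=\max_{k\text{ critical}}\frac{\theta_k^{3/2}}{\sqrt{L_k(x)}},\qquad U(x)=\max_{2\le k\le m}\min\Big\{\sqrt{kT},\frac{k}{x_k}\Big\},$$
$$\boxed{\ \Phi_B(x)=B+U(x)+T\,\Lambda_B(x).\ }$$
The three terms are the costs of exploring the stream, playing the stored arms, and discarding the best arm.

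We prove that these functions are the Pareto frontier of monotone bounds.

- For every $B\ge n$, an algorithm that does not know the gaps has regret $O(\Phi_B(\Delta)\log^6T)$ on every instance (Theorem 1).
- For every algorithm there is a $B$ such that each of its monotone regret bounds is $\Omega(\Phi_B(x))$ at every profile with $x_n\le\frac14$. The constant is absolute (Theorem 2).

Both statements hold for all $2\le m<n\le T$.

The frontier shows two effects that (1) does not. First, (2) involves squared gaps rather than inverse gaps. To make room, the player only needs to find some bad arms, and a few large gaps can make this easy. Second, the affordable number $L_k$ of pulls per arm depends on arms far from the best. If only $i$ arms lie within $x_i$ of the top, a stream can repeat that situation only about $1/x_i$ times before its means leave $[0,1]$. Each repetition can therefore receive about $Bx_i$ pulls.

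Any algorithm satisfying (1) has $B=\Theta_\alpha(fn)$, so one member of the family is the best strengthening of (1) (Corollary 1). Let
$$M_p(x)=\Big(\frac1{m-1}\sum_{i=2}^m x_i^p\Big)^{1/p},\qquad M_\infty(x)=x_m.$$
That member gives regret
$$\tilde O_\alpha\Big(fn+fm\,M_2(\Delta)^{1-2\alpha}+\sum_{i\ge2}\frac1{\Delta_{(i)}}\Big).\tag{3}$$

The gain can be polynomial in $T$, and it requires a different algorithm. Fix $3\le m<n$ and $\alpha=1$, and take the means $\frac12+T^{-1/4},\frac12,0,\dots,0$. In a suitable order, the algorithms of [YZZ25] compare the two good arms with constant probability, using $\Theta(\sqrt T)$ pulls. They then discard the better one with constant probability, for regret $\Omega(T^{3/4})$. Here (3) is $\tilde O(\sqrt T)$.

Table 1 lists further consequences (Corollary 2).

**Table 1.** Optimal coefficients for $\alpha=1$ and large $T$. Rows 3–5 allow an additive $\tilde O(\sum_{i\ge2}1/\Delta_{(i)})$ and hold once $T$ exceeds a fixed power of $n$.

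| | Form of the bound | Coefficient $F$ |
|---|---|---|
| [HYZ25] | $F$ | $\tilde\Theta(\theta n^{1/3}T^{2/3})$ |
| [YZZ25] | $F\sum_{i\ge2}1/\Delta_{(i)}$ | $\Theta(\theta\sqrt{T/m})$ |
| This work | $F/M_2$ | $\tilde\Theta(\theta\sqrt{nT})$ |
| This work | $F/M_p$, $\ 2<p\le\infty$ | $\tilde\Theta(\theta^{\frac34+\frac1{2p}}\sqrt{nT})$ |
| This work | $F/\Delta_{(m+1)}$ | $\Omega((T/m)^{2/3})$ |

We have not optimized the logarithms, so where (1) is already tight our upper bound is weaker by polylogarithmic factors. Our characterization does not cover bounds that are not monotone or that depend on the arrival order.

### 1.2 Related work

Bandits with bounded arm memory were studied in [LSPY18] for regret and in [AW20] for exploration. The single-pass minimax regret was developed in [MPK21, Wan23, HYZ25]. The gap-dependent regret bounds of [AKP22, LZWL23, YZZ25] are sums over the arms. Frontiers of regret guarantees were studied by Lattimore [Lat15] for favoured arms and by Liu and Sellke [LS22] for multi-player bandits. Our Definition 1 extends the one-gap definition of [LS22] to a whole profile.

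Our lower bound uses the dilemma behind [MPK21, Wan23, HYZ25, YZZ25]: the player must hurry because a much better arm may come last. Streams made of consecutive groups also appear in [AKP22]. The value $\theta^{3/2}\sqrt{n/B}$, which is the term $k=n-1$ of $\Lambda_B$, is the worst-case rate for best arm retention found in [CHZ24]. The new ingredient is a construction for every profile, with a matching algorithm.

That algorithm borrows three familiar ideas. It tracks the best lower confidence bound, as in [LSPY18, AKP22]. It splits budgets harmonically, as in Successive Rejects [ABM10]. It tests many arms coarsely and few arms finely, as in Hyperband [LJD+18].

## 2 Preliminaries

**Streaming stochastic MAB.** We use the model of [YZZ25]. An instance $\nu=(\mu_1,\dots,\mu_n)$ lists Bernoulli arms in arrival order and has a unique best arm, of mean $\mu_*$. Before each pull, the player may discard stored arms and read further ones, never holding more than $m$. Only stored arms can be pulled. The player knows $n,m,T$, and we assume $2\le m<n\le T$.

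Our lower bound lets the player remember the entire history. Our algorithm keeps three numbers per stored arm and $O(\log T)$ further registers. We write $\ell=\ln T\ge1$, and tildes hide powers of $\ell$.

**Gap-dependent guarantees.** Let $R(\mathcal A,\nu)$ be the expected regret of algorithm $\mathcal A$ on $\nu$. Profiles are compared coordinatewise.

**Definition 1.** The *guarantee* of $\mathcal A$ at a profile $x$ is
$$\mathcal R_{\mathcal A}(x)=\sup\{R(\mathcal A,\nu):\Delta(\nu)\ge x\}.$$

Thus $\mathcal R_{\mathcal A}$ is the smallest monotone regret bound valid for $\mathcal A$. We call $x^\circ=(0,\frac14,\dots,\frac14)$ the *easy profile*. Note that $\Lambda_B(x)$ is nonincreasing in both $x$ and $B$, and that $\theta_k\le\theta_{n-1}=\theta$.

**Two tools.** The first is the standard analysis of UCB1.

**Lemma 1** ([ACF02], proof of Theorem 1). *In at most $T$ rounds of UCB1, an arm whose mean is $d>0$ below the best available mean is pulled at most $8\ell/d^2+1+\pi^2/3\le13\ell/d^2$ times in expectation.*

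The second is a change of measure that remains useful for rare events. It is proved in Appendix A.

**Lemma 2.** *Let two mean vectors $\nu,\nu'$ differ only at arm $a$, where they equal $q,q'\in[\frac14,\frac34]$. Let $\tau\le T$ be a stopping time, $Z_a$ the number of pulls of $a$ up to $\tau$, and $E$ an event determined at time $\tau$. Then each of $\Pr_\nu[E]$ and $\Pr_{\nu'}[E]$ is at most twice the other plus $12(q-q')^2\,\mathbb E_\nu[Z_a]$.*

## 3 Gap-Dependent Regret Upper Bounds

All exploration is done through tests. $\mathrm{Test}(a,s)$ pulls arm $a$ afresh $\lceil6\cdot4^s\ell\rceil$ times and returns the closed interval of length $2^{-s}$ centred at the empirical mean. The test is *correct* if this interval contains $\mu_a$. By Hoeffding's inequality, it is incorrect with probability at most $2T^{-3}$.

### 3.1 Choosing an arm to discard

**Procedure $\mathrm{Pick}(S,N)$**, for a set $S$ of stored arms and a number $N\ge1$.

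1. Let $\sigma=\lceil\log_4(2N)\rceil$.
2. For each $s=1,\dots,\sigma$, make $\lceil16N\ell\,4^{-s}\rceil$ independent *draws*. A draw chooses $a\in S$ uniformly and runs $\mathrm{Test}(a,s)$.
3. Return the arm of the draw with the smallest upper endpoint, preferring earlier draws in ties.

Since $4^\sigma\le8N$, the procedure uses $O(N\ell^2\sigma)$ pulls.

**Lemma 3.** *Let $b$ be a best arm of $S$, let $d_a=\mu_b-\mu_a$, and let $\mathcal C$ be the event that all tests in $\mathrm{Pick}(S,N)$ are correct.*

1. *Arm $b$ is returned with probability at most $1/|S|$.*
2. *If $\frac1{|S|}\sum_{a\in S}d_a^2\ge\frac1N$, then $\Pr[\mathcal C\text{ and }b\text{ is returned}]\le T^{-2}$.*
3. *Suppose $|S|\ge2$, and let $X$ be the decrease of the largest mean in $S$ when the returned arm is removed. Then $\mathbb E[X\mathbf 1_{\mathcal C}]\le\frac1{|S|}\sqrt{2/N}+T^{-2}$.*

*Proof.* (1) Fix a draw and condition on all the others. The fixed draw wins exactly when its upper endpoint is small enough, and this endpoint is stochastically increasing in the mean of the chosen arm. So its probability of winning, given that it chose $b$, is at most its overall probability of winning. Multiply by $1/|S|$ and sum over the draws.

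(2) Call a draw of $a$ at scale $s$ a *witness* if $d_a>2^{-s}$. On $\mathcal C$, a witness has upper endpoint below $\mu_b$, so it prevents $b$ from being returned. Every $d\in[0,1]$ satisfies
$$\sum_{s=1}^{\sigma}4^{-s}\,\mathbf 1[d>2^{-s}]\ \ge\ \frac{d^2-4^{-\sigma}}4.$$
This is trivial for $d\le2^{-\sigma}$, and otherwise the first nonzero term is at least $d^2/4$.

Let $\pi_s$ be the fraction of arms in $S$ with $d_a>2^{-s}$. Averaging over $S$ and using $4^{-\sigma}\le\frac1{2N}$ gives $\sum_s4^{-s}\pi_s\ge\frac1{8N}$. Hence the probability that there is no witness is at most $\exp(-16N\ell\sum_s4^{-s}\pi_s)\le T^{-2}$.

(3) Let $d=\min_{a\ne b}d_a$. Then $X=d$ if $b$ is returned, and $X=0$ otherwise. If $d<\sqrt{2/N}$, apply part 1. Otherwise the mean of the $d_a^2$ is at least $d^2/2\ge1/N$, and part 2 applies. ∎

### 3.2 The algorithm

The algorithm maintains the largest lower endpoint $\lambda$ seen while inspecting arrivals. The arm that produced it is the *king* and is protected from being discarded. The counter $c_i$ records how many arms have been inspected beyond precision $2^{-i}$ since $\lambda$ entered its current dyadic interval of length $2^{-i}$.

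**Algorithm 1.** Single-pass algorithm with budget $B$.

```
 1  B' ← 1400·B;  λ ← 0;  king ← 1;  c_i ← 0 for 0 ≤ i ≤ ⌈log₂ B'⌉
 2  for a = 1, …, n:
 3      read arm a;  s_a ← 0;  u_a ← 1;  r_a ← 0
 4      while u_a ≥ λ and 4^{s_a}·(c_i + 1) ≤ 2^{-i}·B' for some i ≤ s_a:
 5          s_a ← s_a + 1;  [l, u_a] ← Test(a, s_a)
 6          if l > λ:
 7              c_i ← 0 for every i with ⌊2^i·l⌋ > ⌊2^i·λ⌋
 8              λ ← l;  king ← a
 9      c_i ← c_i + 1 for every i < s_a
10      if m ≤ a < n:
11          if some stored arm b ≠ king has u_b < λ:
12              discard one such arm                       (safe discard)
13          else:
14              r_b ← r_b + 1 for every stored arm b
15              N ← sum of 4^{s_b} / r_b over the stored arms b
16              discard Pick(stored arms except king, N)   (risky discard)
17  run UCB1 afresh on the stored arms
```

Lines 3–9 are the *inspection* of $a$, and lines 1–16 are the *streaming phase*. We analyse this phase as if it always ran to completion. If the game ends earlier, the regret is at most the length of the phase.

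**Theorem 1.** *For every $B\ge n$ and every instance with profile $\Delta$, Algorithm 1 has expected regret at most*
$$O\big(B\ell^6+U(\Delta)\ell^2\big)+2T\Lambda_B(\Delta).$$

### 3.3 The proof of the upper bound

The theorem is trivial for $B>T$, so assume $B\le T$.

**Lemma 4.** *The streaming phase always uses $O(B\ell^6)$ pulls.*

*Proof.* For an arm with $s_a\ge1$, consider the last time the condition in line 4 held, and choose an index $i<s_a$ that satisfied it. Charge $a$ to the value of the triple $(i,\lfloor2^i\lambda\rfloor,c_i)$ at that time. Then $4^{s_a}\le4B'2^{-i}/(c_i+1)$.

The pair $(\lfloor2^i\lambda\rfloor,c_i)$ never decreases lexicographically, and it has strictly increased by the end of the inspection. So no triple is charged twice. There are $O(\ell)$ indices $i$, and $\lfloor2^i\lambda\rfloor$ takes at most $2^i$ values because $0\le\lambda<1$. Therefore
$$\sum_a4^{s_a}\le n+\sum_i2^i\sum_{c=0}^{n-1}\frac{4B'2^{-i}}{c+1}=O(B\ell^2).$$

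The inspections thus cost $O(B\ell^3)$ pulls. The values of $N$ in line 15 sum to at most $(1+\ln n)\sum_a4^{s_a}=O(B\ell^3)$. Each is at least $1$, since the newest arm has $r_a=1$, and each call of Pick costs $O(N\ell^3)$ pulls. ∎

In particular there are $O(T^2)$ tests, and all are correct with probability $1-O(1/T)$. While the tests are correct, we have $\lambda\le\mu_{\rm king}\le u_{\rm king}$. So a safe discard does not lower the largest stored mean, and at a risky discard every stored arm has $u_a\ge\lambda$.

Next we identify the precision reached near the top. Let $V(\gamma)=|\{a:\Delta_a\le\gamma\}|$, and call $1,\frac12,\frac14,\dots$ *dyadic*. Let $\varepsilon$ be the largest dyadic number such that
$$V(7\gamma)>B'\gamma\varepsilon^2\quad\text{for every dyadic }\gamma\ge\varepsilon.\tag{4}$$
It exists because $V\ge1$, and it does not depend on the run. Put
$$w_a=2^{-s_a},\qquad k=\min\{V(7\varepsilon),\,n-1\},\qquad j=k-m+1.$$

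**Lemma 5.** *Suppose all tests so far are correct, and a fully inspected arm $a$ has $u_a\ge\lambda$. If $\Delta_a\le4w_a$, then $w_a\le\varepsilon$.*

*Proof.* First consider an arm $b$ counted in $c_i$. Before its last inspection test, it had an interval of length at most $2^{-i}$ whose upper endpoint was at least $\lambda$ (initially this interval is $[0,1]$). The last test could raise $\lambda$ only to a value at most $\mu_b$. So $\mu_b\ge\lambda-2^{-i}$ when $b$ was counted. Until $c_i$ is reset, $\lambda$ grows by less than $2^{-i}$. Hence every arm currently counted in $c_i$ has mean at least $\lambda-2\cdot2^{-i}$.

Since $\lambda$ never decreases, the loop for $a$ ended because its second condition failed. At that moment $\lambda\ge\mu_a-w_a$, and $c_i+1>B'2^{-i}w_a^2$ for every $i\le s_a$. The $c_i$ counted arms and $a$ itself all have gap at most $\Delta_a+3\cdot2^{-i}\le7\cdot2^{-i}$. So (4) holds with $w_a$ in place of $\varepsilon$, and maximality gives $w_a\le\varepsilon$. ∎

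Call a risky discard *late* if it occurs after the inspection of the best arm.

**Lemma 6.** *The following hold as long as all tests are correct.*

1. *After the best arm has been inspected, $\lambda\ge\mu_*-\varepsilon$.*
2. *There are at most $\max\{j,0\}$ late discards, and each has $N\ge m/(j\varepsilon^2)$.*

*Proof.* The best arm has upper endpoint at least $\mu_*\ge\lambda$. By Lemma 5 its interval has length at most $\varepsilon$, which gives part 1.

For $t\le3$ and a fully inspected arm $a$, we claim that
$$u_a\ge\lambda\ge\mu_*-t\varepsilon\quad\Longrightarrow\quad w_a\le\varepsilon\ \text{ and }\ \Delta_a\le(t+1)\varepsilon.\tag{5}$$
Indeed, $\Delta_a\le t\varepsilon+w_a$. If $w_a>\varepsilon$, this is at most $4w_a$, contradicting Lemma 5.

By (5), at a late discard all stored arms have $w_a\le\varepsilon$ and $\Delta_a\le2\varepsilon$. At the $r$-th late discard, the $m$ stored arms and the $r-1$ arms removed by earlier late discards are distinct, and none is arm $n$. Hence $m+r-1\le k$, that is, $r\le j$.

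Now let $a$ be stored at a late discard. Ever since its inspection, we have had $\lambda\ge\mu_a-w_a\ge\mu_*-3\varepsilon$. By (5), at each of the $r_a$ risky discards during which $a$ was stored, late or not, all stored arms had gap at most $4\varepsilon$. The same count gives $r_a\le j$. So each of the $m$ terms in line 15 is at least $1/(j\varepsilon^2)$. ∎

**Lemma 7.** *If $k\ge m$, then $L_k(\Delta)\le1/(100\varepsilon^2)$.*

*Proof.* Taking $\gamma=1$ in (4) gives $n>B'\varepsilon^2$. Now let $i>k$. If $\Delta_{(i)}\le14\varepsilon$, take $\gamma=\varepsilon$. Otherwise take the dyadic $\gamma>\varepsilon$ with $7\gamma<\Delta_{(i)}\le14\gamma$. In both cases,
$$i\ge V(7\gamma)>B'\gamma\varepsilon^2\ge B'\varepsilon^2\Delta_{(i)}/14.$$
Thus $L_k(\Delta)\le14B/(B'\varepsilon^2)=1/(100\varepsilon^2)$. ∎

Let $D$ be the smallest gap among the arms stored at the end of the streaming phase.

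**Lemma 8.** $\mathbb E[D]\le\Lambda_B(\Delta)+O(1/T)$.

*Proof.* Runs with an incorrect test contribute $O(1/T)$. On the other runs, $D$ is at most the total decrease of the largest stored mean over the late discards. If $k<m$, there are none. Otherwise we distinguish three cases.

**Case 1: $k$ is not critical.** By Lemma 7, $\sum_{i\le k}\Delta_{(i)}^2>100j\varepsilon^2$. The $j$ terms with $m\le i\le k$ are each at most $49\varepsilon^2$. So the squared gaps of any $m-1$ arms sum to more than $j\varepsilon^2$, which is at least $m/N$ at every late discard. Lemma 3(2) therefore applies whenever the best arm is passed to Pick. The probability that all tests are correct and the best arm is discarded is at most $nT^{-2}\le1/T$.

In the remaining cases $k$ is critical, and Lemma 7 gives $\Lambda_B(\Delta)\ge10\theta_k^{3/2}\varepsilon$.

**Case 2: $k$ is critical and $\theta_k\ge\frac12$.** The king is always stored. So when all tests are correct, Lemma 6(1) gives $D\le\varepsilon\le\Lambda_B(\Delta)$.

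**Case 3: $k$ is critical and $\theta_k<\frac12$.** Here $m-1>k/2$, and hence $m\ge3$. Adding the king to the set passed to Pick cannot enlarge the decrease of the largest mean. Apply Lemma 3(3), conditionally on the past, at each late discard preceded only by correct tests. By Lemma 6(2),
$$\mathbb E[D]\le\frac j{m-1}\sqrt{\frac{2j}m}\,\varepsilon+O(1/T)\le4\theta_k^{3/2}\varepsilon+O(1/T).\qquad∎$$

*Proof of Theorem 1.* The streaming phase costs $O(B\ell^6)$ by Lemma 4. Condition on its outcome, and write $U=U(\Delta)$. Let the $i$-th best stored arm have gap $D+d_i$, so that $D+d_i\ge\Delta_{(i)}$. Let $T_i$ be the number of times UCB1 pulls it. The remaining regret is at most $TD+\sum_id_i\,\mathbb E[T_i]$.

The arms with $d_i\le\max\{D,U/T\}$ contribute at most $TD+U$ to this sum. Every other arm has $i\ge2$, $d_i>U/T$ and $d_i\ge\Delta_{(i)}/2$. If $U\ge\sqrt{iT}$, then $1/d_i<T/U\le U/i$. Otherwise $U\ge i/\Delta_{(i)}$, so $1/d_i\le2U/i$. By Lemma 1 these arms contribute at most $26\ell U\sum_{i\le m}1/i=O(U\ell^2)$.

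The remaining regret is therefore at most $2TD+O(U\ell^2)$, and Lemma 8 completes the proof. ∎

## 4 Gap-Dependent Regret Lower Bounds

We show that the guarantee of an algorithm at the easy profile forces a lower bound at every smaller profile.

**Theorem 2.** *Let $\mathcal A$ be any algorithm, and put $B_{\mathcal A}=2^{17}\,\mathcal R_{\mathcal A}(x^\circ)$. Then $B_{\mathcal A}\ge256n$, and every profile $x\le x^\circ$ satisfies*
$$\mathcal R_{\mathcal A}(x)\ \ge\ \max\Big\{\frac{B_{\mathcal A}}{2^{17}},\ \frac{U(x)}{192},\ \frac{T\Lambda_{B_{\mathcal A}}(x)}8\Big\}=\Omega\big(\Phi_{B_{\mathcal A}}(x)\big).$$

The following corollaries are proved in Appendix B. They assume $T\ge n^C$, where $C$ depends only on $\alpha$ and, in Corollary 1, on $K$.

**Corollary 1.** *Let $\alpha\ge1$ and $K>0$, let $f$ be as in (1), and put $B^*=2^{4\alpha+15}Kfn$. Suppose $\mathcal A$ has regret at most $Kf\sum_{i\ge2}\Delta_{(i)}^{1-2\alpha}$ on every instance. Then*
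$$\mathcal R_{\mathcal A}(x)=\Omega_{\alpha,K}(\Phi_{B^*}(x))\quad\text{for all }x\le x^\circ.$$
*Algorithm 1 with budget $B^*$ has regret $\tilde O(\Phi_{B^*}(\Delta))$, and it satisfies (3) with constants depending on $\alpha$ and $K$.*

**Corollary 2.** *Let $\alpha\ge1$, $2\le p\le\infty$ and $\beta=(2\alpha-1)(\frac12-\frac1p)$. Let $F_p$ be the infimum of all $F$ for which some algorithm has, on every instance, regret at most*
$$F\cdot M_p(\Delta)^{1-2\alpha}+\ell^3\sum_{i\ge2}\frac1{\Delta_{(i)}}.$$
*Then*
$$F_p=\tilde\Theta_\alpha\Big(\theta^{1-\frac\beta{\alpha+1}}\,n^{\frac\alpha{\alpha+1}}\,T^{\frac1{\alpha+1}}\Big),$$
*with no logarithmic loss in the lower bound. If $M_p(\Delta)$ is replaced by $\Delta_{(m+1)}$, every such $F$ is $\Omega_\alpha((T/m)^{2/3})$.*

For the rest of this section, fix $\mathcal A$ and write $R_0=\mathcal R_{\mathcal A}(x^\circ)$ and $B=2^{17}R_0$. The first term in Theorem 2 follows from monotonicity. The second is a classical argument that ignores the memory, and we give it in Appendix B.

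**Lemma 9.** *For $x\le x^\circ$ and $2\le k\le n$, we have $\mathcal R_{\mathcal A}(x)\ge\frac1{192}\min\{4\sqrt{kT},\,k/x_k\}$.*

Taking $x=x^\circ$ and $k=n$ gives $R_0\ge n/48$, so $B\ge256n$. It remains to prove the third term.

### 4.1 The construction of the hard instances

Fix $x\le x^\circ$ and a critical $k$. Put
$$j=k-m+1,\qquad\delta=\sqrt{\theta_k/L_k(x)},\qquad h=kL_k(x)/B.$$
Our goal is $\mathcal R_{\mathcal A}(x)\ge T\theta_k\delta/8$. The definitions give
$$\sum_{i\le k}x_i^2\le k\delta^2,\qquad x_i\le\frac{ih}k\ \ (i>k),\qquad h\ge\frac kn,\qquad h\delta^2=\frac jB,\qquad\delta\le\frac1{16}.\tag{6}$$

The stream will be a staircase of groups of $k$ arms. The steps encode the large coordinates of $x$. Random offsets within each group encode the first $k$ coordinates.

**Offsets.** Let $J=\{i\le k:x_i>4\delta\}$. By (6), $|J|\le k/16$. An *offset* $Y$ is generated as follows. Each $i\in J$ is selected with probability $8/k$, in which case $Y=x_i$. With the remaining probability, $Y=4\delta$. Then
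$$4\delta\le Y\le\tfrac14,\qquad\Pr[Y=4\delta]\ge\tfrac12,\qquad\mathbb E(Y-4\delta)^2\le8\delta^2.\tag{7}$$

**The staircase.** Let $g=\lceil1/(8h)\rceil$. Either $g=1$ or $g\le1/(4h)\le n/(4k)$, so $gk<n$. For $1\le t\le g$, *group $t$* consists of the arms $(t-1)k+1,\dots,tk$, and its *level* is $z_t=\frac12+2h(t-1)$. Arm $a$ of group $t$ has mean $z_t-Y_a$, where the $Y_a$ are independent offsets. All these means and levels lie in $[\frac14,\frac34]$.

We use two kinds of random instances.

- The *decoy* $\nu'$ contains all $g$ groups. Arm $n$ has mean $1$, and any remaining arms have mean $0$. Its profile is always at least $x^\circ$.
- For $a$ in group $t$, the *planted instance* $\nu_a$ contains groups $1,\dots,t$, except that the mean of $a$ is raised to $z_t$. All later arms have mean $0$. Every arm other than $a$ has gap at least $4\delta$.

For $a$ in group $t$, let $\mathcal G_a$ be the following event: for every $1\le r\le|J|$, at least $r$ arms of group $t$ other than $a$ have offset at least $x_{k-r+1}$. This event does not involve $Y_a$.

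**Lemma 10.** *On $\mathcal G_a$ we have $\Delta(\nu_a)\ge x$. For each group, with probability at least $\frac34$, the events $\mathcal G_a$ hold for all its arms.*

*Proof.* It suffices to show, for each $i\ge2$, that fewer than $i$ arms of $\nu_a$ have gap below $x_i$. The arms of mean $0$ have gap at least $\frac12$ and can be ignored.

Let $i>k$, and put $q=\lceil i/k\rceil-1\ge1$. By (6), $x_i\le(q+1)h\le2qh$. So only the last $q$ groups of $\nu_a$ can contain a gap below $x_i$, and they hold at most $qk<i$ arms.

Let $i\le k$. Then $x_i\le x_{k+1}\le2h$, so only group $t$ can contain a gap below $x_i$. If $i\notin J$, only $a$ has such a gap. If $i\in J$, then $i=k-r+1$ for some $r\le|J|$. On $\mathcal G_a$, at most $k-r=i-1$ arms have such a gap.

For the second claim, the number of offsets in a group that are at least $x_{k-r+1}$ is binomial with mean at least $8r$. By the Chernoff bound, it is at most $r$ with probability at most $\exp(-\frac12(\frac78)^2\,8r)\le e^{-3r}$. Since $\sum_{r\ge1}e^{-3r}<\frac14$, with probability at least $\frac34$ this number exceeds $r$ for every $r\le|J|$. In that case every $\mathcal G_a$ holds. ∎

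### 4.2 The proof of the lower bound

If $R_0>T/32$, then $\mathcal R_{\mathcal A}(x)\ge R_0\ge T\theta_k\delta/8$ and we are done. So assume $R_0\le T/32$.

Run $\mathcal A$ on the decoy, with all probabilities including the offsets. Let $\tau_t$ be the number of rounds completed before arm $tk+1$ is read, with $\tau_t=T$ if it is never read. For $a$ in group $t$, let $Z_a$ be the number of pulls of $a$ in these rounds.

Each of the first $\tau_g$ rounds costs at least $\frac14$, so $\mathbb E[\tau_g]\le4R_0$. The $Z_a$ of all groups sum to at most $\tau_g$. We can therefore fix a group $t$ with
$$\sum_{a\text{ in group }t}\mathbb E[Z_a]\le\frac{4R_0}g\le32hR_0.$$
From now on, $a$ ranges over this group. Put $\zeta_a=\mathbb E[Z_a\mid Y_a=4\delta]$. By (7), $\zeta_a\le2\,\mathbb E[Z_a]$, so (6) gives
$$\delta^2\sum_a\zeta_a\le64h\delta^2R_0=2^{-11}j.\tag{8}$$

Let $\mathcal D_a$ be the event that $\tau_t\le T/2$ and $a$ has been discarded by the time arm $tk+1$ is read. For $0\le y\le\frac14$, let $p_a(y)$ be the probability of $\mathcal D_a\cap\mathcal G_a$ when $Y_a$ is set to $y$ and the other offsets remain random.

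**Lemma 11.** $\sum_ap_a(0)\ge j/16$.

*Proof.* When arm $tk+1$ is read, at most $m-1$ arms of group $t$ remain stored, so at least $j$ have been discarded. Markov's inequality gives $\Pr[\tau_t>T/2]\le8R_0/T\le\frac14$. Together with Lemma 10, this yields
$$\sum_a\mathbb E\,p_a(Y_a)\ge j/2.\tag{9}$$

The algorithm might concentrate its pulls on arms with large offsets. We therefore make both changes of measure from the common offset $4\delta$, where (8) controls the pulls. Condition on the other offsets, which determine $\mathcal G_a$. Apply Lemma 2 at time $\tau_t$, and average over those offsets. This gives
$$p_a(y)\le2p_a(4\delta)+12(y-4\delta)^2\zeta_a,\qquad p_a(4\delta)\le2p_a(0)+192\,\delta^2\zeta_a.$$
Averaging the first inequality over $y=Y_a$ and using (7), we obtain
$$\mathbb E\,p_a(Y_a)\le2p_a(4\delta)+96\,\delta^2\zeta_a\le4p_a(0)+480\,\delta^2\zeta_a.$$
Now (8) and (9) give $j/2\le4\sum_ap_a(0)+j/4$. ∎

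*Proof of Theorem 2.* By Lemma 11, some arm $a$ of group $t$ has $p_a(0)\ge\theta_k/16$. The decoy with $Y_a=0$ agrees with $\nu_a$ on the first $tk$ arms. So $p_a(0)$ is also the probability of $\mathcal D_a\cap\mathcal G_a$ on $\nu_a$.

On $\mathcal D_a$, the best arm of $\nu_a$ is unavailable for at least $T/2$ rounds, each of which costs at least $4\delta$. By Lemma 10,
$$\mathcal R_{\mathcal A}(x)\ \ge\ \mathbb E\big[\mathbf 1_{\mathcal G_a}R(\mathcal A,\nu_a)\big]\ \ge\ \frac{\theta_k}{16}\cdot\frac T2\cdot4\delta\ =\ \frac T8\cdot\frac{\theta_k^{3/2}}{\sqrt{L_k(x)}}.$$
Maximizing over critical $k$ completes the proof. ∎

## A Omitted Proofs in Section 2

*Proof of Lemma 2.* The claimed inequalities are linear, so we may condition on the algorithm's internal randomness. Let $P=\Pr_\nu[E]$ and $P'=\Pr_{\nu'}[E]$, and let $\mathrm{kl}$ denote the Bernoulli KL divergence. Lemma 1 of [KCG16], for two mean vectors differing in one arm, states that
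$$\mathbb E_\nu[Z_a]\,\mathrm{kl}(q,q')\ge\mathrm{kl}(P,P').$$
The standard comparisons with the $\chi^2$ and Hellinger divergences give
$$\mathrm{kl}(q,q')\le\frac{(q-q')^2}{q'(1-q')}\le6(q-q')^2,\qquad\mathrm{kl}(P,P')\ge\big(\sqrt P-\sqrt{P'}\big)^2.$$
Finally, $P\le2P'+2(\sqrt P-\sqrt{P'})^2$, and the same holds with $P$ and $P'$ exchanged. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 9

Let $R=\mathcal R_{\mathcal A}(x)$ and $d=\max\{x_k,\frac14\sqrt{k/T}\}\le\frac14$. Let $\rho$ give mean $\frac14+d$ to arm $1$, mean $\frac14$ to arms $2,\dots,k$, and mean $0$ to the rest. Its profile is at least $x$. So some $a\in\{2,\dots,k\}$ is pulled at most $2R/(kd)$ times in expectation.

Obtain $\rho'$ by raising the mean of $a$ to $\frac14+2d$. Its profile is also at least $x$. Let $E$ be the event that arm $1$ is pulled at most $T/2$ times. Both $\Pr_\rho[E]$ and $1-\Pr_{\rho'}[E]$ are at most $2R/(Td)$. Lemma 2 and $Td^2\ge k/16$ give
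$$1\le\frac{6R}{Td}+\frac{96dR}k\le\frac{192\,dR}k.$$
Thus $R\ge k/(192d)$, as claimed. ∎

### B.2 A bound in terms of power means

Let $\alpha,p,\beta$ be as in Corollary 2. We claim that for every $B\ge n$ and every profile $x$,
$$\Lambda_B(x)\le2^\alpha\,\theta^{1+\alpha-\beta}\,(n/B)^\alpha\,M_p(x)^{1-2\alpha}.\tag{10}$$

Let $k$ be critical, and put $\delta^2=\theta_k/L_k(x)\le\theta_kn/B$. Since $x$ is sorted and $\sum_{i\le k}x_i^2\le k\delta^2$, we have $M_2\le\sqrt2\,\delta$ and $M_\infty\le\delta/\sqrt{\theta_k}$. Hence
$$M_p\le M_2^{2/p}M_\infty^{1-2/p}\le\sqrt2\,\delta\,\theta_k^{1/p-1/2}.$$
It follows that
$$\theta_k\delta\,M_p^{2\alpha-1}\le2^\alpha\theta_k^{1-\beta}\delta^{2\alpha}\le2^\alpha\theta_k^{1+\alpha-\beta}(n/B)^\alpha.$$
As $\theta_k\le\theta$ and $\beta<\alpha$, this proves (10). We also use $U(x)\le2\sum_{i\ge2}1/x_i$, which follows from $k\le2(k-1)$.

### B.3 Proof of Corollary 1

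Evaluating the assumed bound at $x^\circ$ gives $B_{\mathcal A}\le B^*$. Define $\kappa$ by $\kappa^{-\alpha}=2^{\alpha+6}K$. We show that $B_{\mathcal A}>\kappa fn$.

Suppose not, and set $B=\kappa fn$. Let $k=\min\{2m,n-1\}$, so that $\theta_k\ge\theta/2$. Let $\delta=\sqrt{\theta_k/(\kappa f)}$, which is at most $1/(4n^2)$ for $T\ge n^C$. Take $x_i=\delta$ for $2\le i\le k$, and $x_i=1/(4n)$ for $i>k$. Then $L_k(x)=\kappa f$ and $k$ is critical. Since $\Lambda_{B_{\mathcal A}}\ge\Lambda_B$, Theorem 2 gives
$$\frac{T\theta_k\delta}8\le Kf\big((k-1)\delta^{1-2\alpha}+n(4n)^{2\alpha-1}\big)\le2Kfm\,\delta^{1-2\alpha}.$$
Using $T\theta^{1+\alpha}=mf^{1+\alpha}$, we obtain $\kappa^{-\alpha}\le2^{\alpha+5}K$, a contradiction.

Hence $B_{\mathcal A}=\Omega_{\alpha,K}(B^*)$ and $\Lambda_{B_{\mathcal A}}\ge\Lambda_{B^*}$, so Theorem 2 gives the lower bound. The upper bounds follow from Theorem 1 and from (10) with $p=2$. ∎

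### B.4 Proof of Corollary 2

Set $B=(\theta^{1+\alpha-\beta}n^\alpha T)^{1/(\alpha+1)}$, the claimed order of $F_p$. Note that $T^{1/(\alpha+1)}/n\le B\le n\sqrt T$. By (10), $T\Lambda_B\le2^\alpha BM_p^{1-2\alpha}$. Since $M_p\le1$, Theorem 1 gives $F_p=O_\alpha(B\ell^6)$.

Conversely, let $\mathcal A$ achieve the coefficient $F$. At the easy profile,
$$2^{-17}B_{\mathcal A}\le4^{2\alpha-1}F+4n\ell^3.\tag{11}$$
If $B_{\mathcal A}>B$, this gives $F=\Omega_\alpha(B)$ for $T\ge n^C$. Otherwise put $\delta=\sqrt{\theta n/B}$ and $b=\min\{n-m,m-1\}$, and take
$$x_i=\frac\delta2\quad(2\le i\le m-b),\qquad x_i=\frac\delta{2\sqrt\theta}\quad(i>m-b).$$
For $T\ge n^C$ we have $x\le x^\circ$. Also $L_{n-1}(x)=B/n$ and $\sum_{i<n}x_i^2\le\frac34(n-m)n/B$, so $n-1$ is critical. Since $b/(m-1)\ge\theta$, we have $M_p(x)\ge\frac12\delta\,\theta^{1/p-1/2}$. Theorem 2 now yields
$$\frac{T\theta\delta}8\le2^{2\alpha-1}F\,\theta^\beta\delta^{1-2\alpha}+\frac{2n\ell^3}\delta.$$
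Because $T\theta\delta^2\ge\sqrt T/n^2$, the last term is at most half the left side for $T\ge n^C$. Therefore $F=\Omega_\alpha(T\theta^{1-\beta}\delta^{2\alpha})=\Omega_\alpha(B)$.

Finally, consider bounds with $\Delta_{(m+1)}$ in place of $M_p$, and set $B=(T/m)^{2/3}$. Inequality (11) still holds and settles the case $B_{\mathcal A}>B$. Otherwise take $x_i=B^{-1/2}$ for $2\le i\le m$, and $x_i=\frac14$ for $i>m$. Then $L_m(x)\le B/m$, so $m$ is critical and $T\Lambda_B(x)\ge T/(m\sqrt B)=B$. Theorem 2 gives
$$B/8\le4^{2\alpha-1}F+n\ell^3\sqrt B,$$
and so $F=\Omega_\alpha(B)$ for $T\ge n^C$. ∎
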